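# Sequential Ranking and the Exponential Moments of Code Length in Universal Context Modeling

Claude

*Autonomous unpublished manuscript*

*Keywords: universal coding, Context algorithm, ranking, Campbell's criterion, overflow exponent*

## Abstract

The P-Context algorithm of Weinberger and Seroussi ranks the symbols in each context by their past frequencies and encodes the ranks. Learning the ranking adds only a constant to the expected code length. We determine how far this optimality extends to the exponential moments $E e^{\lambda L}$ of the code length $L$, which govern the probability of overflow.

For every tree source with positive conditional probabilities and depth within the algorithm's bound, we give a necessary and sufficient condition for P-Context to attain the optimal exponent. Over $\alpha$ symbols, the condition always holds for $\lambda\le 1/(\alpha-1)$. It always fails for $\lambda>1$, unless the source is memoryless and uniform. Both constants are sharp.

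We then consider sources whose conditional distributions are all permutations of one positive, non-uniform vector. For these we find the minimax exponent over all ranking rules followed by a fixed code table, and show that frequency ranking attains it. For deep enough trees, no ranking rule followed by a slowly adapting table moves the threshold. Finally, the number of fixed tables needed to recover the optimal exponent is $\Theta(\lambda^{(\alpha-1)/2})$ as $\lambda\to\infty$.

## 1 Introduction

Prediction lets a compressor use one set of statistics for many contexts. Weinberger and Seroussi [1] made this precise for tree sources. Their P-Context algorithm replaces each symbol by its rank among the frequencies seen so far in its context, and encodes the ranks with a variant of Algorithm Context [2]. For a source with positive conditional probabilities, the expected redundancy on $n$ symbols is at most $\frac12k'(\alpha-1)\log n+O(1)$. Here $k'$ counts the leaves that remain after merging siblings whose distributions agree up to a permutation. The entire cost of ranking falls in the $O(1)$ term.

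Codes that model the symbols directly enjoy a further guarantee. Context-tree weighting [3] minimizes the exponential growth rate of $Ee^{\lambda L}$ for all $\lambda>0$ at once. This criterion, due to Campbell [4], is the relevant one when long codewords may overflow a buffer [5, 6]. It lies between the expected length ($\lambda\to0$) and the maximal length ($\lambda\to\infty$). The authors of [1] caution that ranking may destroy optimality on individual sequences. That leaves open whether the bad sequences are likely enough to affect the exponent, and whether a better ranking rule would avoid them.

Let $\Lambda(\lambda)$ denote the optimal exponent, with lengths measured in nats. In simplified form, our main theorem says that for every tree source with positive conditional probabilities and depth within the algorithm's bound, other than the uniform memoryless source, P-Context satisfies

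$$
\begin{aligned}
\lim_{n\to\infty}\tfrac1n\ln Ee^{\lambda L(x^n)}&=\Lambda(\lambda) &&\text{if }\lambda\le\tfrac1{\alpha-1},\\
\liminf_{n\to\infty}\tfrac1n\ln Ee^{\lambda L(x^n)}&>\Lambda(\lambda) &&\text{if }\lambda>1.
\end{aligned}\tag{1}
$$

In the intermediate range, a finite list of inequalities decides which case holds. For binary sources the threshold is exactly $\lambda=1$. The same is true when the ranks are encoded by context-tree weighting. Thus a cost that is of third order in expectation becomes a first-order cost beyond a critical $\lambda$.

The loss comes from long-lasting ties. While a group of symbols is nearly tied, the source can keep emitting those that are ranked last in the group. Each such emission helps to maintain the tie. The coder sees a run of expensive ranks, but the probability of the run, per symbol, is the geometric mean of the probabilities in the group. We show that this mechanism accounts exactly for the exponential moments of additive costs that increase with the rank.

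We next ask whether another ranking rule could do better. We take the case most favorable to ranking, $k'=1$, and allow the rule to know the sorted probability vector. With one fixed code table, frequency ranking is minimax for every $\lambda$. With one slowly adapting table and a sufficiently deep tree, no rule extends the range of optimality. With a choice among several fixed tables, optimality can be recovered, but the number required grows as $\lambda^{(\alpha-1)/2}$.

These bounds concern schemes that encode through a reduced model. An equal mixture of P-Context and ordinary context-tree weighting has both the redundancy of [1] and the optimal exponents, but it retains the full coding model that ranking was meant to remove.

The closest earlier work is that of Merhav, Feder, and Gutman [7]. For Bernoulli sources, they bound from below the probability that the fraction of prediction errors is excessive, and show that the majority predictor meets the bound when the excess is small enough. This anticipates the first line of (1) in the binary memoryless case, for error counts. Sabbag and Merhav [8] study large deviations of finite-memory predictors for Markov sources. Merhav [9] discusses universal strategies and phase transitions under exponential criteria. Hofri and Shachnai [10] prove that frequency ranking is optimal for the expected access cost in self-organizing lists. To our knowledge, the exponential moments of rank-based codes have not been determined before. Among our tools, the change of measure is standard (see [9]), averaging over adjacent blocks is familiar from isotonic regression [11], and regularized potentials come from online learning [12].

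Section 2 reviews tree sources and the optimal exponent. Section 3 studies exponential moments of sequential ranks. Section 4 proves the main theorem, and Section 5 gives the bounds for arbitrary ranking rules.

## 2 Tree Models and Exponential Moments

Let $A$ be an alphabet of $\alpha\ge2$ symbols, and fix a depth bound $m\ge0$. The symbol $x_t$ is emitted in the context $s_t=x_{t-1}\cdots x_{t-m}\in A^m$, where the sequence is preceded by fixed symbols. We write $s\circ a$ for the context that follows $s$ when $a$ is emitted. A tree source of depth at most $m$ can be written as

$$P(x^n)=\prod_{t=1}^n p(x_t|s_t).$$

We call it *positive* if all $p(a|s)>0$. Logarithms are natural. A code is a length function with $\sum_{x^n}e^{-L(x^n)}\le1$; rounding to integer lengths does not affect exponents. The letter $C$ denotes constants independent of $n$, whose value may change from line to line.

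Fix $\lambda>0$ and put $\beta=1/(1+\lambda)$. By the Perron–Frobenius theorem, there are $\rho>0$ and a positive vector $v$ with $\sum_a p(a|s)^\beta v(s\circ a)=\rho v(s)$ for all $s$. Define

$$q(a|s)=\frac{p(a|s)^\beta\, v(s\circ a)}{\rho\, v(s)},\qquad \Lambda(\lambda)=(1+\lambda)\ln\rho. \tag{2}$$

The *tilted source* $Q$ has conditional probabilities $q(a|s)$. We measure a code by its *excess*

$$R_n=\ln E_Pe^{\lambda L(x^n)}-n\Lambda(\lambda).$$

The factors $v$ in (2) telescope, so

$$R_n=\ln\sum_{x^n}Q(x^n)^{1+\lambda}e^{\lambda L(x^n)}+O(1). \tag{3}$$

By Jensen's and Kraft's inequalities, the logarithm in (3) is at least $\lambda E_Q[L+\ln Q]\ge0$. Hence $R_n\ge-O(1)$ for every code. Context-tree weighting on the original symbols satisfies $L\le-\ln Q+O(\ln n)$ on every sequence, so its excess is $O(\ln n)$. Thus $\Lambda(\lambda)$ is the optimal exponent, as is well known [4, 13].

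For a positive vector $g$, let $\|g\|_\beta=(\sum_i g_i^\beta)^{1/\beta}$. Hölder's inequality gives, for every positive probability vector $h$,

$$\sum_i g_ih_i^{-\lambda}\ge\|g\|_\beta,\quad\text{with equality if and only if } h_i\propto g_i^\beta. \tag{4}$$

## 3 Exponential Moments of Sequential Ranks

Let $n_a^s(t)$ be the number of occurrences of $a$ in context $s$ in $x^t$. *Frequency ranking* uses at time $t$ a bijection $\sigma_t:A\to\{1,\dots,\alpha\}$ that lists the symbols by decreasing $n_a^{s_t}(t-1)$. Ties may be broken by any deterministic function of the past. The *index* of $x_t$ is $y_t=\sigma_t(x_t)$.

Let $r$ be a positive vector on $A$, with sorted entries $r_1\ge\dots\ge r_\alpha$. For a partition $\pi$ of $\{1,\dots,\alpha\}$ into intervals, let $r^\pi$ be obtained by replacing each $r_i$ by the geometric mean over its interval. The vector $r^\pi$ is again non-increasing. For weights $0<w_1\le\dots\le w_\alpha$, define

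$$F(r,w)=\max_\pi\sum_{i=1}^\alpha r_i^\pi w_i. \tag{5}$$

The partition into singletons describes a ranking that is always correct. The other partitions describe groups of tied symbols. Lemmas 2 and 3 below show that $F$ is the true growth factor per symbol. We first give another description of it.

Put $z_i=\ln r_i$, and let $U$ be the polytope of vectors $u$ such that

$$u_1\ge\dots\ge u_\alpha,\qquad \sum_{i\le j}u_i\le\sum_{i\le j}z_i\ \ (j<\alpha),\qquad \sum_iu_i=\sum_iz_i.$$

**Lemma 1** *We have $\max_{u\in U}\sum_iw_ie^{u_i}=F(r,w)$.*

*Proof.* Each $\ln r^\pi$ lies in $U$, and the function being maximized is convex. It therefore suffices to show that every extreme point $u$ of $U$ has the form $\ln r^\pi$.

Let $d_k=\sum_{i\le k}(z_i-u_i)\ge0$, and suppose that $u_j>u_{j+1}$ and $d_j>0$ for some $j$. Let $(i,j]$ and $(j,l]$ be the maximal intervals on which $u$ equals $u_j$ and $u_{j+1}$, respectively. The sequence $d_k$ is concave on $[i,j]$ and on $[j,l]$, so $d_k>0$ for $i<k<l$. Add $\delta/(j-i)$ to the entries of $u$ in the first interval, and subtract $\delta/(l-j)$ from those in the second. The result lies in $U$ for small $\delta$ of either sign, contradicting extremality.

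Hence $d_j=0$ at every strict descent of $u$. On each maximal interval where $u$ is constant, it therefore equals the average of $z$. □

Now suppose that each context $s$ has a positive vector $r(\cdot|s)$ on $A$ and positive non-decreasing weights $w(\cdot|s)$ on the indices. Write

$$F_s=F\big(r(\cdot|s),w(\cdot|s)\big),\qquad K(x^n)=\prod_{t=1}^n r(x_t|s_t)\,w(y_t|s_t).$$

**Lemma 2** *If $F_s\le1$ for every $s$, then $\sum_{x^n}K(x^n)\le e^{C\sqrt n}$.*

*Proof.* We construct a potential for one context, omitting $s$ from the notation. Let $N_1\ge\dots\ge N_\alpha$ be its sorted symbol counts. If the next index is $i$, then $N$ becomes $N+e_{i'}$, where $e_j$ is the $j$-th unit vector and $i'$ is the smallest index with $N_{i'}=N_i$. We seek a positive function $\Phi$ such that

$$\sum_iw_i\,\Phi(N+e_{i'})\le(1+C/\sqrt n)\,\Phi(N) \tag{6}$$

and, whenever $\sum_iN_i\le n$,

$$\prod_ir_i^{N_i}\le e^{C\sqrt n}\,\Phi(N)/\Phi(0). \tag{7}$$

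If $r$ is constant, $\Phi(N)=\prod_i r_i^{N_i}$ will do.

Otherwise, parametrize $U$ by the partial sums $b_j=\sum_{i\le j}u_i$, $1\le j<\alpha$. The values $b_0=0$ and $b_\alpha$ are fixed. In these coordinates $U$ has non-empty interior: it contains, as an interior point, the constant vector plus a small strictly decreasing vector of sum zero. Define

$$\Phi(N)=\int_U\exp\Big(\langle u,N\rangle-\sqrt n\sum_{j<\alpha}b_j\Big)\,db.$$

Let $E_N$ denote expectation under the normalized integrand. Then $\Phi(N+e_{i'})/\Phi(N)=E_Ne^{u_{i'}}$.

Suppose that $N_j=N_{j+1}$. Since

$$\langle u,N\rangle=\sum_{k<\alpha}b_k(N_k-N_{k+1})+b_\alpha N_\alpha,$$

the conditional density of $b_j$, given the other coordinates, is proportional to $e^{-\sqrt n\,b_j}$ on an interval. The only constraint that bounds $b_j$ from below is

$$u_j-u_{j+1}=2b_j-b_{j-1}-b_{j+1}\ge0.$$

So $u_j-u_{j+1}$ is twice the distance of $b_j$ from the left endpoint of that interval. It follows that $E_N(u_j-u_{j+1})\le2/\sqrt n$.

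Summing over $i'\le j<i$, and using $u_{i'}\le u_1\le z_1$, we obtain

$$E_Ne^{u_{i'}}\le E_Ne^{u_i}+2\alpha r_1/\sqrt n.$$

By Lemma 1, $\sum_iw_iE_Ne^{u_i}\le1$. This proves (6).

For (7), restrict the integral to $z+(U-z)/n$, which is contained in $U$. On this set $\langle u,N\rangle\ge\langle z,N\rangle-C$, and its volume is $n^{-(\alpha-1)}$ times that of $U$. Since $\sum_jb_j$ is bounded on $U$, (7) follows.

Finally, let $\Psi_t$ be the product over all contexts of the ratios $\Phi(N)/\Phi(0)$ at time $t$. As $x_t$ ranges over $A$, its index ranges over $1,\dots,\alpha$. Hence (6) gives

$$\sum_{x_t}w(y_t|s_t)\Psi_t\le(1+C/\sqrt n)\Psi_{t-1},$$

and so $\sum_{x^n}\Psi_n\prod_tw(y_t|s_t)\le e^{C\sqrt n}$. By the rearrangement inequality and (7), $\prod_tr(x_t|s_t)\le e^{C\sqrt n}\Psi_n$. The lemma follows. □

For the opposite bound we construct a process that maintains the ties. In each context choose a partition attaining $F_s$. Sorting $r(\cdot|s)$ identifies its intervals with groups of symbols. Let $g(a|s)$ be the geometric mean of $r(\cdot|s)$ over the group containing $a$, and define

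$$W(a|x^{t-1})=\frac{g(a|s_t)\,w(\sigma_t(a)|s_t)}{Z_t}, \tag{8}$$

where $Z_t$ is the normalizing sum. These conditional probabilities are bounded below by a positive constant.

**Lemma 3** *For every $k\ge1$,*

$$E_W\ln\frac{K(x^k)}{W(x^k)}\ge E_W\sum_{t=1}^k\ln F_{s_t}-C\sqrt k,$$

*where $C$ does not depend on $k$.*

In particular, if all $F_s=1$, then Lemmas 2 and 3 and Jensen's inequality give $\big|\ln\sum_{x^n}K(x^n)\big|=O(\sqrt n)$.

*Proof.* By (8),

$$\ln\frac{K(x^k)}{W(x^k)}=\sum_{t\le k}\ln Z_t+\sum_{s,a}n_a^s(k)\ln\frac{r(a|s)}{g(a|s)}. \tag{9}$$

Since $r^\pi$ is non-increasing and $w$ is non-decreasing, the rearrangement inequality gives $Z_t\ge F_{s_t}$.

Let $a$ and $b$ belong to the same group at $s$, and put $d_t=n_a^s(t)-n_b^s(t)$. Suppose that $s_t=s$ and $d_{t-1}>0$. Then $a$ is ranked ahead of $b$, so $W(a|x^{t-1})\le W(b|x^{t-1})$. The reverse inequality holds if $d_{t-1}<0$. Therefore $E_Wd_t^2\le E_Wd_{t-1}^2+1$, and $E_W|d_k|\le\sqrt k$.

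The numbers $\ln(r(a|s)/g(a|s))$ sum to zero over each group. The last sum in (9) is thus a fixed linear combination of such differences $d_k$, and its expectation is at least $-C\sqrt k$. □

In the application to coding, $r=q^{1+\lambda}$ and $w_i=q_i^{-\lambda}$ for a sorted probability vector $q$. The partition into singletons then contributes exactly $1$ to (5). We call a positive probability vector, with sorted entries $q_1\ge\dots\ge q_\alpha$, *$\lambda$-stable* if every interval $B\subseteq\{1,\dots,\alpha\}$ satisfies

$$\Big(\prod_{i\in B}q_i\Big)^{(1+\lambda)/|B|}\sum_{i\in B}q_i^{-\lambda}\le\sum_{i\in B}q_i. \tag{10}$$

Thus $F(q^{1+\lambda},q^{-\lambda})=1$ if $q$ is $\lambda$-stable, and $F(q^{1+\lambda},q^{-\lambda})>1$ otherwise.

**Lemma 4**

*(a) If $\lambda\le1/(\alpha-1)$, every positive probability vector is $\lambda$-stable.*

*(b) If $\lambda>1$, only the uniform vector is $\lambda$-stable.*

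*(c) For each positive non-uniform $p$ there is $\lambda_c(p)\in[1/(\alpha-1),1]$ such that the vector $q\propto p^{1/(1+\lambda)}$ is $\lambda$-stable if and only if $\lambda\le\lambda_c(p)$. If the entries of $p$ form a geometric progression, then $\lambda_c(p)=1$. The infimum of $\lambda_c(p)$ over $p$ is $1/(\alpha-1)$.*

*Proof.* Singletons satisfy (10) with equality, so let $k=|B|\ge2$. Let $\xi_i$ be $\ln q_i$ minus its average over $B$. Then (10) reads

$$\sum_{i\in B}e^{-\lambda\xi_i}\le\sum_{i\in B}e^{\xi_i}. \tag{11}$$

The left side is convex in $\lambda$ with derivative zero at $0$, so it is non-decreasing for $\lambda\ge0$.

(a) The number $e^{-\xi_i/(k-1)}$ is the geometric mean of the $e^{\xi_j}$ with $j\in B\setminus\{i\}$. Bound it by their arithmetic mean and sum over $i$. This proves (11) for $\lambda=1/(k-1)$, and hence for all smaller $\lambda$.

(b) Let $B$ consist of two adjacent unequal entries. Then (11) becomes $\cosh\lambda\xi\le\cosh\xi$ with $\xi\ne0$, which fails. The uniform vector satisfies (11) with equality.

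(c) Let $\zeta_i$ be $\ln p_i$ minus its average over $B$, and put $\psi(\theta)=\sum_{i\in B}e^{\theta\zeta_i}$. Then (11) reads $\psi(\beta-1)\le\psi(\beta)$. By convexity, $\psi(\beta)-\psi(\beta-1)$ is continuous and non-decreasing in $\beta$. Together with (a) and (b), this gives $\lambda_c(p)$ and its range.

For a geometric progression, $\psi$ is even, so equality holds at $\beta=1/2$. For $p\propto(1,\dots,1,e^{-\alpha h})$ and $B=\{1,\dots,\alpha\}$, we have $\psi(\beta-1)\ge e^{(1-\beta)(\alpha-1)h}$ and $\psi(\beta)\le\alpha e^{\beta h}$. Since $(1-\beta)/\beta=\lambda$, stability fails for large $h$ whenever $\lambda>1/(\alpha-1)$. □

## 4 The Range of Optimality of P-Context

We recall the coding stage of P-Context. The ranking is performed in the contexts of depth $m$. Each node $c$ of the context tree keeps the counts $M_i^c$ of the indices that occurred in contexts descending from $c$. Let $n^c=\sum_iM_i^c$ and $\hat P(i|c)=M_i^c/n^c$. For a node $c$ with parent $c^-$, let

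$$\Delta(c)=\sum_iM_i^c\ln\frac{\hat P(i|c)}{\hat P(i|c^-)}.$$

At each time the algorithm selects a node $c$ on the path from the root to the current context. It assigns probability $(M_i^c+\frac12)/(n^c+\frac\alpha2)$ to index $i$ [14]. We use only one property of the selection:

> Up to time $n$, every node on the current path that is deeper than the selected node has $\Delta\le f(n)$, where $f(n)=O(\ln^{1+\gamma}n)$ for a fixed $\gamma>0$.

Rule (41) of [1] has this property, as does any refinement that selects a node at least as deep. Using the counts at time $n$, define

$$n\hat H=-\sum_{s\in A^m}\sum_iM_i^s\ln\frac{M_i^s}{n^s}.$$

**Lemma 5** *The code length of P-Context satisfies $L(x^n)=n\hat H+o(n)$, uniformly in $x^n$. The same holds if the indices are encoded by context-tree weighting of depth $m$, with contexts formed from the original symbols.*

The proof is given in Appendix A. We can now state the main theorem.

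**Theorem 1** *Let $P$ be a positive tree source of depth at most $m$, let $\lambda>0$, and let $L$ be either code of Lemma 5. If the tilted vector $q(\cdot|s)$ of (2) is $\lambda$-stable for every $s\in A^m$, then $R_n=o(n)$. Otherwise, $\liminf_n R_n/n>0$.*

The coder adapts, so in the unstable case it could learn to expect the expensive indices. The proof therefore maintains the ties only for a fraction $\epsilon$ of the time. This raises the exponent by an amount of order $\epsilon$, of which adaptation recovers only $O(\epsilon^2)$.

*Proof of Theorem 1.* Let $q_1(s)\ge\dots\ge q_\alpha(s)$ be the sorted entries of $q(\cdot|s)$. Then $n\hat H=\ell-J$, where

$$\ell=-\sum_{t=1}^n\ln q_{y_t}(s_t),\qquad J=\sum_{s\in A^m}\sum_iM_i^s\ln\frac{M_i^s}{n^sq_i(s)}.$$

We have $0\le J\le\ell\le Cn$. Take $r(a|s)=q(a|s)^{1+\lambda}$ and $w(i|s)=q_i(s)^{-\lambda}$, so that $K=Q^{1+\lambda}e^{\lambda\ell}$. By (3) and Lemma 5,

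$$R_n=\ln\sum_{x^n}K(x^n)e^{-\lambda J}+o(n). \tag{12}$$

If every context is stable, then all $F_s=1$. Lemma 2 gives $R_n\le o(n)$, and $R_n\ge-O(1)$ holds for every code.

Otherwise, all $F_s\ge1$ and $F_{s^*}>1$ for some $s^*$. Fix a small $\epsilon>0$ and let $k=\lfloor\epsilon n\rfloor$. Let $V$ be the process that follows (8) up to time $k$ and the conditional probabilities $q(a|s)$ afterwards. By (12) and Jensen's inequality,

$$R_n\ge E_V\ln\frac{K(x^n)}{V(x^n)}-\lambda E_VJ-o(n). \tag{13}$$

All constants below are independent of $\epsilon$.

We first bound the first term of (13). A time $t>k$ contributes

$$\lambda\ln\frac{q(x_t|s_t)}{q_{\sigma_t(x_t)}(s_t)}.$$

Its conditional expectation is $\lambda$ times a Kullback–Leibler divergence, and so is non-negative. Lemma 3 applies to the times $t\le k$. If $\delta>0$ is a lower bound on the probabilities (8), then $W(s_t=s^*)\ge\delta^m$ for $t>m$. Hence, with $c=\delta^m\ln F_{s^*}>0$,

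$$E_V\ln\frac{K(x^n)}{V(x^n)}\ge c\,\epsilon n-o(n). \tag{14}$$

We next bound $E_VJ$. Let $\mu$ be the stationary distribution of $Q$ on contexts, which is positive. Apply the strong law for finite irreducible Markov chains to the symbols after time $k$. With $V$-probability tending to one,

$$|n_a^s(t)-t\mu(s)q(a|s)|\le2\epsilon n\qquad\text{for all } t\le n,\ s,\ a. \tag{15}$$

Here one $\epsilon n$ accounts for the first $k$ symbols, and the other for the later fluctuations.

Let $\eta\le 1$ be the smallest positive value of $\mu(s)(q(a|s)-q(b|s))$. Such a value exists because $q(\cdot|s^*)$ is not uniform. Under (15), once $t-1>4\epsilon n/\eta$, the ranking $\sigma_t$ lists the symbols in an order of non-increasing $q(\cdot|s_t)$. These times exceed $k$, so at each of them $V(y_t=i|x^{t-1})=q_i(s_t)$.

The differences

$$M_i^s-\sum_{t\le n:\ s_t=s}V(y_t=i|x^{t-1})$$

are martingales with bounded increments. With probability tending to one, they are all at most $\epsilon n$ in absolute value. Combining these facts, for small $\epsilon$ and with probability tending to one,

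$$|M_i^s-n^sq_i(s)|\le C\epsilon n\quad\text{and}\quad n^s\ge n\mu(s)/2\qquad\text{for all } s,i.$$

On this event, bounding the divergence by the $\chi^2$ distance gives

$$J\le\sum_{s,i}\frac{(M_i^s-n^sq_i(s))^2}{n^sq_i(s)}\le C\epsilon^2n.$$

Since $J\le Cn$ always, $E_VJ\le C\epsilon^2n+o(n)$. By (13) and (14),

$$\liminf_nR_n/n\ge c\,\epsilon-C\epsilon^2,$$

which is positive for small $\epsilon$. □

For the consequences on overflow, let $\mathcal E(R)=\sup_{\lambda>0}[\lambda R-\Lambda(\lambda)]$. By Chernoff's bound, context-tree weighting on the original symbols satisfies

$$\limsup_n\tfrac1n\ln P\{L\ge nR\}\le-\mathcal E(R)\qquad\text{for all }R\ge0. \tag{16}$$

**Corollary 1** *Let $P$ be a positive tree source of depth at most $m$, other than the uniform memoryless source. Then both codes of Lemma 5 satisfy (1), and both violate (16) at some rate $R$. Neither constant in (1) can be improved uniformly over these sources.*

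*Proof.* Suppose that every $q(\cdot|s)$ were uniform. By (2), $p(a|s)$ would be a constant times $u(s\circ a)/u(s)$, where $u=v^{-(1+\lambda)}$. Summing over $a$ shows that $u$ is a positive eigenvector of the map $u\mapsto\sum_au(s\circ a)$. By the Perron–Frobenius theorem $u$ is constant, so $P$ is uniform, contrary to assumption.

Statement (1) now follows from Theorem 1 and Lemma 4(a) and (b). For memoryless sources $q\propto p^\beta$, so Lemma 4(c) shows that the constants are sharp.

Finally, suppose that (16) held. By Lemma 5, $0\le L/n\le\ln\alpha+o(1)$. Divide this range into intervals of length $\delta$, and use $\mathcal E(R)\ge2R-\Lambda(2)$ at their left endpoints. This gives $\limsup_n\frac1n\ln Ee^{2L}\le\Lambda(2)+2\delta$ for every $\delta>0$, contradicting (1). □

## 5 Lower Bounds for Arbitrary Ranking Rules

Fix a positive, non-uniform probability vector $p_1\ge\dots\ge p_\alpha$. Let $\mathcal C$ be the finite class of sources of depth at most $m$ in which every $p(\cdot|s)$ is a permutation of $p$. Their permutation-minimal tree, in the sense of [1], is a single node. For all of them $v$ is constant and $\Lambda(\lambda)=\ln\|p\|_\beta$. By Theorem 1, P-Context is optimal on $\mathcal C$ exactly when $\lambda\le\lambda_c(p)$.

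In this section a *ranking rule* is any choice of bijections $\sigma_t$ based on $x^{t-1}$. It may depend on $p$, $\lambda$, and $n$. It may also use randomness that is independent of the source and shared with the decoder. A *table* is a positive probability vector $h$ on the indices, under which index $i$ costs $-\ln h_i$.

All the lower bounds rest on the following observation.

**Lemma 6** *Suppose that, for every $s$, the vector $\ln g(\cdot|s)$ lies in the convex hull of the permutations of $\ln p$. Then every code satisfies*

$$\sum_{P\in\mathcal C}E_Pe^{\lambda L}\ge\sum_{x^n}e^{\lambda L(x^n)}\prod_{t=1}^ng(x_t|s_t).$$

*Proof.* The permutations in different contexts can be chosen independently. A linear function attains its maximum over a convex hull at one of the generating points. Hence $\max_{P\in\mathcal C}\ln P(x^n)\ge\sum_{s,a}n_a^s(n)\ln g(a|s)$ for every $x^n$. □

The left side is at most $|\mathcal C|\max_PE_Pe^{\lambda L}$. It can also be averaged over shared randomness, so it suffices to prove our lower bounds on it for deterministic rules. Notice that $g=p^\pi$ is admissible, since $\ln p^\pi$ is the average of $\ln p$ over the permutations that preserve the intervals of $\pi$.

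**Theorem 2** *Let $G$ be the maximum of $\|g\|_\beta$ over the convex hull of the vectors $p^\pi$. Every ranking rule followed by one fixed table satisfies*

$$\max_{P\in\mathcal C}\ln E_Pe^{\lambda L}\ge n\ln G-\ln|\mathcal C|.$$

*Frequency ranking with a suitable table attains $n\ln G+O(\sqrt n)$. Moreover, $\ln G>\Lambda(\lambda)$ if and only if $\lambda>\lambda_c(p)$.*

*Proof.* The sum $\sum_ig_ih_i^{-\lambda}$ is linear in $g$ and convex in $h$. By (4) and the minimax theorem,

$$G=\min_h\max_\pi\sum_ip_i^\pi h_i^{-\lambda}=\min_{h_1\ge\dots\ge h_\alpha}F(p,h^{-\lambda}). \tag{17}$$

The second equality holds because sorting $h$ does not increase any of the sums. The minimum is attained because the sums diverge at the boundary of the simplex.

Given a rule and a table, relabel the indices so that $h$ is sorted. Apply Lemma 6 with $g=p^\pi$ in every context, where $\pi$ attains $F(p,h^{-\lambda})$. Whatever $\sigma_t$ is, the rearrangement inequality gives

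$$\sum_ag(a)\,h_{\sigma_t(a)}^{-\lambda}\ge F(p,h^{-\lambda})\ge G.$$

Summing over $x_n,x_{n-1},\dots,x_1$ in turn proves the lower bound. The upper bound is Lemma 2 with $r=p(\cdot|s)$ and $w=h^{-\lambda}/G$, where $h$ attains (17).

By (4), the partition into singletons alone contributes at least $\|p\|_\beta$ in (17), with equality only for $h=q\propto p^\beta$. Since $p=\|p\|_\beta\,q^{1+\lambda}$, we have $G=\|p\|_\beta$ exactly when $q$ is $\lambda$-stable. □

For example, let $\alpha=2$ and $\lambda>1$. The two sums in (17) are equal at $h\propto p^{1/(2\lambda)}$, and this point lies between their individual minimizers. Hence

$$G=\big(\sqrt{p_1}+\sqrt{p_2}\big)\big(p_1^{1/(2\lambda)}+p_2^{1/(2\lambda)}\big)^\lambda.$$

For $p=(0.99,0.01)$ and $\lambda=2$, this gives $\ln G\approx0.636$, against $\Lambda(2)\approx0.577$.

We turn to adaptive tables. A *slowly adapting table* is a sequence of tables $h^{(t)}$, each determined by the past, such that $\|h^{(t+1)}-h^{(t)}\|_\infty\le\epsilon_t$ for a deterministic sequence $\epsilon_t\to0$. The Krichevskii–Trofimov estimator [14] on the pooled indices is an example. It is the coder that P-Context would use if it were told the permutation-minimal tree.

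**Theorem 3** *If $\lambda\le\lambda_c(p)$, frequency ranking with the pooled Krichevskii–Trofimov estimator has $R_n=O(\sqrt n)$ on $\mathcal C$. If $\lambda>\lambda_c(p)$, there is $m_0=m_0(p,\lambda)$ with the following property. For each $m\ge m_0$ there is $c>0$ such that every ranking rule followed by a slowly adapting table satisfies*

$$\liminf_n\ \max_{P\in\mathcal C}R_n/n\ge c.$$

Some restriction on $m$ is necessary. For $m=0$ one can leave the symbols unranked and apply the estimator to them directly.

*Proof.* Let $q\propto p^\beta$. The estimator satisfies $L\le-\sum_t\ln q_{y_t}+O(\ln n)$, so the first claim follows from (3) and Lemma 2.

Let $\lambda>\lambda_c(p)$ and put $r=q^{1+\lambda}=p/\|p\|_\beta$. Choose $\pi$ and $\eta>0$ with $\sum_ir_i^\pi q_i^{-\lambda}=e^{2\eta}$. For a table $h$ with decreasing rearrangement $\tilde h$, define

$$a(h)=\ln\sum_ir_i\tilde h_i^{-\lambda},\qquad b(h)=\ln\sum_ir^\pi_i\tilde h_i^{-\lambda},\qquad d(h)=\|\tilde h-q\|_\infty.$$

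By (4), $a(h)\ge0$, with equality only if $d(h)=0$. Also $b(h)\ge-b_0$, where $b_0=-\ln r_\alpha>0$.

Choose $0<\delta\le q_\alpha/4$ so that $d(h)\le3\delta$ implies $b(h)\ge\eta$. The function $a$ is continuous and diverges at the boundary of the simplex, so

$$a_0=\inf\{a(h):d(h)\ge\delta\}>0.$$

Choose $m_0\ge2$ with $(2m_0-2)a_0-2b_0\ge1$, and let $m\ge m_0$.

Name two of the symbols $0$ and $1$, and let $s^*=10^{m-1}$. Two visits to $s^*$ are at least $m$ steps apart. Put $g(\cdot|s^*)=r^\pi$, and $g(\cdot|s)=r$ in all other contexts. Lemma 6, applied to $\|p\|_\beta\,g$, gives

$$\max_PR_n\ge\ln\sum_{x^n}\prod_tg(x_t|s_t)\big(h^{(t)}_{y_t}\big)^{-\lambda}-\ln|\mathcal C|. \tag{18}$$

Let $Z_t$ be the sum of the $t$-th factor over $x_t$. Dividing each factor by $Z_t$ defines a process $W'$. By Jensen's inequality, the logarithm of the sum in (18) is at least $E_{W'}\sum_t\ln Z_t$. By rearrangement, $\ln Z_t\ge b(h^{(t)})$ if $s_t=s^*$, and $\ln Z_t\ge a(h^{(t)})$ otherwise.

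Divide time into blocks of $2m$ steps. Sorting does not increase distances in the maximum norm. So, after a bounded number of blocks, $d(h^{(t)})$ stays within $\delta$ of its value at the start of the block. Condition on the past at the start of such a block, and distinguish two cases.

*Case 1: $d\ge2\delta$ at the start.* Then $d\ge\delta$ throughout, and $s^*$ occurs at most twice. The block contributes at least $(2m-2)a_0-2b_0\ge1$.

*Case 2: $d<2\delta$ at the start.* Then $d\le3\delta$ throughout. Every step contributes at least $0$, and a visit to $s^*$ contributes at least $\eta$. All table entries are at least $q_\alpha/4$, so the conditional probabilities of $W'$ are at least some $\kappa=\kappa(p,\lambda)>0$. Step $m+1$ of the block therefore has context $s^*$ with probability at least $\kappa^m$. The expected contribution is at least $\kappa^m\eta$.

The remaining steps are bounded in number, and each contributes at least $-b_0$. The theorem follows with $c=\min(1,\kappa^m\eta)/(2m)$. □

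Finally, we allow the encoder to choose at each step, on the basis of the past, both a ranking and one of $k$ fixed tables. The tables may depend on $p$ and $\lambda$, but not on $n$. Let $k(\lambda)$ be the smallest $k$ for which such a scheme has $\max_{P\in\mathcal C}R_n=o(n)$. By Theorem 2, $k(\lambda)=1$ if and only if $\lambda\le\lambda_c(p)$.

**Theorem 4** *The number $k(\lambda)$ does not depend on $m$. There are positive constants $c_1,c_2$, depending only on $p$, such that*

$$c_1\lambda^{(\alpha-1)/2}\le k(\lambda)\le c_2\lambda^{(\alpha-1)/2}\qquad\text{for all }\lambda\ge1.$$

*Proof.* Let $\bar z$ be the average of the $\ln p_i$, and now put $z_i=\ln p_i-\bar z$. Let $\Omega$ be the convex hull of the permutations of $z$. Since $p$ is not uniform, $\Omega$ has non-empty interior in the $(\alpha-1)$-dimensional space of vectors with sum zero. Let $\mathcal H$ consist of the tables and all their permutations. Choosing a ranking and a table amounts to choosing a distribution $h\in\mathcal H$ on $A$. Define

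$$\varphi(u)=\ln\|e^u\|_\beta,\qquad\varphi_h(u)=\ln\sum_ae^{u_a}h_a^{-\lambda},\qquad\Gamma=\max_{u\in\Omega}\min_{h\in\mathcal H}\varphi_h(u).$$

By (4), $\varphi_h\ge\varphi$. Also $\Lambda(\lambda)=\bar z+\varphi(z)$. Unmarked norms below are Euclidean.

*Reduction to a covering problem.* We claim that the best exponent attainable with $\mathcal H$ is $\bar z+\Gamma$. The lower bound follows from Lemma 6 with $g=e^{\bar z+u}$, where $u$ attains $\Gamma$, as in Theorem 2.

For the upper bound, associate with a context whose vector of symbol counts is $\nu$ the potential

$$\Psi(\nu)=\max_{u\in\Omega}\big[\langle u,\nu\rangle-\tfrac12\sqrt n\,\|u\|^2\big].$$

Let $u^*$ be the maximizer. Strong concavity gives

$$\Psi(\nu+e_a)\le\Psi(\nu)+u_a^*+\frac1{2\sqrt n}.$$

Encode with the $h\in\mathcal H$ that minimizes $\varphi_h(u^*)$. Then

$$\sum_ah_a^{-\lambda}e^{\Psi(\nu+e_a)-\Psi(\nu)}\le e^{\Gamma+1/(2\sqrt n)}.$$

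Moreover, $\Psi(0)=0$, and $\ln P(x^n)\le n\bar z+\sum_s\Psi(\nu^s)+O(\sqrt n)$ for $P\in\mathcal C$, where $\nu^s$ is the final count vector at $s$. Summing over the symbols in turn gives $\ln E_Pe^{\lambda L}\le n(\bar z+\Gamma)+O(\sqrt n)$, as claimed.

The optimal exponent is therefore attainable exactly when the sets

$$\Omega_h=\{u\in\Omega:\varphi_h(u)\le\varphi(z)\},\qquad h\in\mathcal H,$$

cover $\Omega$. This condition does not involve $m$.

In the rest of the proof $\lambda\ge1$, and constants depend only on $p$. The Hessian of $\varphi_h$, as a quadratic form in $\xi$, is the variance of $\xi$ under the distribution $\omega_a\propto e^{u_a}h_a^{-\lambda}$. For $\xi$ of sum zero, it lies between $(\min_a\omega_a)\|\xi\|^2$ and $\|\xi\|^2$. Similarly, the Hessian of $\varphi$ is $\beta$ times a variance under $\omega_a\propto e^{\beta u_a}$. On $\Omega$ it lies between $c\beta\|\xi\|^2$ and $\beta\|\xi\|^2$ for some $c>0$. Since $\varphi$ is minimized at $0$ among vectors of sum zero, it varies by at most $C\beta$ on $\Omega$.

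*Lower bound.* If $\Omega_h$ is non-empty, then $\varphi(z)\le(1+\lambda)\ln\alpha+C$ gives $(\alpha h_a)^{-\lambda}\le C$ for every $a$. Thus $\alpha h_a\ge1-C/\lambda$. Since the $h_a$ sum to one, also $\alpha h_a\le1+C/\lambda$. The numbers $h_a^{-\lambda}$ are therefore within a constant factor of each other. It follows that $\varphi_h$ is strongly convex on $\Omega$, with a modulus $c>0$ independent of $\lambda$ and $h$.

If $u,u'\in\Omega_h$ have midpoint $\bar u$, then

$$\varphi(z)-C\beta\le\varphi(\bar u)\le\varphi_h(\bar u)\le\varphi(z)-\tfrac c8\|u-u'\|^2.$$

So $\Omega_h$ has diameter $O(\sqrt\beta)$. Comparing volumes, a cover requires at least a constant times $\beta^{-(\alpha-1)/2}$ such sets. The lower bound follows from $|\mathcal H|\le\alpha!\,k$.

*Upper bound.* For $u'\in\Omega$, consider the table $h\propto e^{\beta u'}$. The function $\varphi_h-\varphi$ is non-negative on the whole space, vanishes at $u'$, and has Hessian at most the identity. Hence

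$$\varphi_h(u)\le\varphi(u)+\tfrac12\|u-u'\|^2. \tag{19}$$

Let $D(u)$ be the distance from $u\in\Omega$ to the nearest vertex $z^{(1)}$. Write $u=\sum_j\theta_jz^{(j)}$ as a convex combination of the distinct vertices. All vertices other than $z^{(1)}$ are at least a constant distance from $u$, and $D(u)\le C(1-\theta_1)$. Since $\varphi$ takes the same value at all vertices, strong convexity gives

$$\varphi(z)-\varphi(u)\ge\tfrac12c\beta\sum_j\theta_j\|z^{(j)}-u\|^2\ge\tfrac12\tau D(u), \tag{20}$$

where $\tau$ is a positive constant times $\beta$. By (19) and (20), the table built from $u'$ covers every $u$ with $\|u-u'\|^2\le\tau D(u)$.

The vertices themselves thus cover all points with $D(u)\le\tau$. For $j\ge0$, the points with $2^j\tau\le D(u)<2^{j+1}\tau$ are covered by a $2^{j/2}\tau$-net of that set, which has $O(2^{j(\alpha-1)/2})$ points. Only values of $j$ with $2^j\tau\le\operatorname{diam}\Omega$ occur. Summing the geometric series gives $O(\beta^{-(\alpha-1)/2})$ tables. □

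## A Appendix: Proof of Lemma 5

Let $L'$ be the code length obtained by always selecting the node of depth $m$. The Krichevskii–Trofimov code length of any sequence of at most $n$ symbols exceeds its total empirical entropy by an amount between $0$ and $\frac{\alpha-1}2\ln n+O(1)$ [14]. Applying this in each context gives

$$n\hat H\le L'\le n\hat H+O(\ln n). \tag{A.1}$$

Call a time $t\le n$ *early* if the index $y_t$ has previously occurred fewer than $\sqrt n$ times in context $s_t$. There are at most $\alpha^{m+1}(\sqrt n+1)$ early times. Each costs between $0$ and $\ln(2n+\alpha)$ in either code. Their total contribution to $|L-L'|$ is $o(n)$.

At any other time, put $i=y_t$. Every node $c$ on the current path has $M_i^c\ge\sqrt n$. For a non-root node, write

$$\Delta(c)=n^c\sum_j\Big[\hat P(j|c)\ln\frac{\hat P(j|c)}{\hat P(j|c^-)}-\hat P(j|c)+\hat P(j|c^-)\Big].$$

Every term of this sum is non-negative. Keeping only $j=i$, and putting $\xi=\hat P(i|c^-)/\hat P(i|c)$, we obtain

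$$\Delta(c)\ge M_i^c\,(\xi-1-\ln\xi).$$

If $c$ is deeper than the selected node, it follows that $\xi-1-\ln\xi\le f(n)/\sqrt n$. Hence $\xi=1+o(1)$ uniformly.

There are at most $m$ such nodes. The empirical probabilities of $i$ at the selected node and at $s_t$ therefore have ratio $1+o(1)$. At both nodes, the assigned probability is the empirical probability times $1+O(n^{-1/2})$. So each non-early time contributes $o(1)$ to $|L-L'|$, uniformly. With (A.1), this proves the claim for P-Context.

Context-tree weighting assigns a weighted average, over the complete trees of depth at most $m$, of products of Krichevskii–Trofimov probabilities. Each product is at most the maximum likelihood for its tree, and hence at most $e^{-n\hat H}$. The full tree has a fixed positive weight. Thus $n\hat H\le L\le L'+O(1)$, and (A.1) completes the proof. □
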